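\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\renewcommand{\SS}{\mathbb{S}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\one}{\boldsymbol{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Neural collapse from almost every initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study gradient flow for the unregularized cross-entropy loss with $n$ classes, unit feature vectors in $\RR^d$ and a linear classifier. We prove that for $d \geq n-1$ and almost every initialization, a trajectory that enters the terminal phase of training converges to the simplex equiangular tight frame, whatever the class sizes. The result extends to features computed by a smooth network of any depth, with all layers trained, if the last two layers satisfy a width condition and the network does not degenerate. For any architecture whose tangent kernel is bounded below, collapse can fail only if the classifier loses rank, and the variability within classes vanishes in every dimension.
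\end{abstract}
\maketitle

\section{Introduction and Results}
\subsection{Introduction}
The subject of this paper is the long-time behavior of gradient flow for the cross-entropy loss
\begin{equation}\label{eq:loss}
  \mc{L}(u,V) = \sum_{i=1}^N \log \Bigl( 1 + \sum_{j \neq y_i} e^{\ip{v_j - v_{y_i}, u_i}} \Bigr).
\end{equation}
There are $N$ samples with labels $y_i \in \{1, \dots, n\}$, where $n \geq 3$ and every label occurs. The features $u_i \in \RR^d$ are unit vectors. The classifier $V \in \RR^{n \times d}$, with rows $v_1, \dots, v_n$, is unconstrained. We write $\|\cdot\|$ for the Euclidean and the Frobenius norm.

Papyan, Han \& Donoho \cite{PHD} observed that when a network is trained beyond the point of zero training error, the features of each class merge, the $n$ resulting points form a simplex equiangular tight frame (ETF), and the classifier aligns with them. They called this neural collapse. Lu \& Steinerberger \cite{LS}, see also E \& Wojtowytsch \cite{EW}, showed that the simplex ETF minimizes \eqref{eq:loss} when $N = n \leq d+1$ and the norms $\|v_k\|$ are bounded by a given constant.

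Two things separate this from the observation, and both are noted in \cite{LS}. The first is that the features are the output of a network. The second is that without a bound on $V$ there is no minimizer. In fact, any $n$ points in convex position can be scaled up to make the loss arbitrarily small. If the simplex appears in \eqref{eq:loss}, it has to be selected by the training dynamics. We prove that it is.

Under gradient flow the mean of the $v_k$ is constant and has no effect on the other variables, so we assume $\sum_k v_k = 0$ throughout. A trajectory \emph{enters the terminal phase} if $\mc{L} < \log 2$ from some time on. This implies zero training error and is the usual hypothesis in the study of implicit bias \cite{LL,JLZDS}. The trajectory \emph{collapses} if $\mc{L} \to 0$ and the rescaled vectors $\hat v_k = \sqrt{n}\, v_k / \|V\|$ satisfy
\begin{equation}\label{eq:nc}
  u_i - \hat v_{y_i} \to 0 \quad \text{for all } i, \qquad
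  \ip{\hat v_k, \hat v_l} \to -\frac{1}{n-1} \quad \text{for all } k \neq l.
\end{equation}

\subsection{Collapse for unconstrained features}
We begin with the model of \cite{LS}, where the $u_i$ are free variables on the sphere.

\begin{theorem}\label{thm:free}
  Let $d \geq n-1$ and consider the gradient flow of \eqref{eq:loss} in the variables $(u,V) \in (\SS^{d-1})^N \times \RR^{n \times d}$. For almost every initialization, if the trajectory enters the terminal phase, then it collapses. The exceptional initializations form a set of Hausdorff codimension at least $d-n+2$.
\end{theorem}

The condition $d \geq n-1$ is needed for the simplex to exist. Exceptional initializations do occur: for $n \geq 4$, a large regular $n$-gon with $u_i = \hat v_{y_i}$ is in the terminal phase and never leaves its plane. The class sizes are arbitrary. This is in contrast to models that penalize the average norm of the features, where imbalance deforms the simplex \cite{FHLS,TKVB}.

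With weight decay or a normalized classifier, and in large enough dimension, all non-optimal critical points are strict saddles \cite{Zhu,Yaras}, which gradient methods avoid \cite{Lee}. In \eqref{eq:loss} the competing configurations lie at infinity and this theory does not apply. For the unregularized loss with unnormalized features, Ji, Lu, Zhang, Deng \& Su \cite{JLZDS} showed that limit directions are KKT points of a margin problem, and that the non-optimal ones are saddles. Garrod, Keating \& Thrampoulidis \cite{GKT} proved collapse from a special family of Hadamard initializations. Dynamical results for the square loss are in \cite{MPP,HPD}. Convergence from a general starting point is commonly taken as an assumption, see the discussion in \cite{ZPT}.

\subsection{Features computed by a network}
Let $\psi_i(\theta) \in \RR^m$ be the last hidden layer of a network with parameters $\theta \in \RR^p$, evaluated at the $i$-th sample. We only ask that $\psi_i$ be twice continuously differentiable. The features are obtained from a linear layer $B \in \RR^{d \times m}$ followed by normalization,
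\begin{equation}\label{eq:net}
  u_i = \frac{B \psi_i(\theta)}{\|B \psi_i(\theta)\|},
\end{equation}
and $\theta$, $B$ and $V$ all follow the gradient flow of \eqref{eq:loss}. We write $\omega = (\theta, B)$ and
\[
  \Omega = \bigl\{ \omega : \psi_1(\theta), \dots, \psi_N(\theta) \text{ are linearly independent and all } B\psi_i(\theta) \neq 0 \bigr\}.
\]
A trajectory is \emph{nondegenerate} if it exists for all time and $\omega$ eventually stays in a compact subset of $\Omega$. The parameters may travel arbitrarily far from their initial values.

\begin{theorem}\label{thm:net}
  Let $m \geq N$ and $d \geq m - N + n - 1$. For almost every initialization $(\theta, B, V)$, if the trajectory is nondegenerate and enters the terminal phase, then it collapses. The exceptional initializations form a set of Hausdorff codimension at least $d - (m-N) - n + 2$.
\end{theorem}

The width condition holds, for example, for networks of constant width $d = m \geq N$. Unconstrained features are the case in which $m = N$ and the $\psi_i$ are the standard basis vectors. The columns of $B$ then keep their length, so every trajectory is nondegenerate. For general networks, nondegenerate collapse is a stable behavior.

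\begin{prop}\label{prop:open}
  Let $d \geq n-1$ and $\Omega \neq \emptyset$. The initializations whose trajectories are nondegenerate and collapse form a nonempty open set. Along each such trajectory $\omega$ converges, and at training time $s$ the errors in \eqref{eq:nc} are $\mc{O}((\log s)^{-c})$ for some $c > 0$.
\end{prop}

The closest results for trained networks that we know of concern the square loss with weight decay and several final linear layers \cite{JSWM}, and shallow ReLU networks with small initialization on orthogonally separable data \cite{MZV}. Global minimizers of deep regularized residual networks are treated in \cite{SLM}.

We do not prove that training reaches the terminal phase, nor that a general network stays nondegenerate from an arbitrary starting point. The normalization of the features is essential to our arguments.

\subsection{Arbitrary architectures}
Theorems~\ref{thm:free} and~\ref{thm:net} rest on a dichotomy that needs much less structure. Let the $u_i(s)$, $s \geq 0$, be locally absolutely continuous curves on the sphere, and suppose that for some $\kappa \in (0,1]$ and almost all large $s$,
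\begin{equation}\label{eq:kernel}
  \frac{\rd V}{\rd s} = - \nabla_V \mc{L}, \qquad
  \sum_{i=1}^N \Bigl\langle \frac{\rd u_i}{\rd s}, \nabla_{u_i} \mc{L} \Bigr\rangle \leq - \kappa \sum_{i=1}^N \|\nabla_{u_i} \mc{L}\|^2 .
\end{equation}
Here $\nabla_{u_i}$ is the gradient on the sphere. For a network with Jacobian $J$ we have $\rd u / \rd s = - J J^\top \nabla_u \mc{L}$, so \eqref{eq:kernel} follows from a lower bound on the tangent kernel $JJ^\top$ on the tangent space of $(\SS^{d-1})^N$.

Some architectures satisfy this bound for all values of their parameters. Take a trainable unit embedding for each sample, followed by $L$ trainable residual layers $x \mapsto (x + f(x))/\|x + f(x)\|$, where each $f$ and its Lipschitz constant are bounded by $1/4$. Each layer shrinks tangent vectors by a factor of at most $2$, so $\kappa = 4^{-L}$ works.

\begin{theorem}\label{thm:rank}
  Let $d \geq n-1$. A trajectory that satisfies \eqref{eq:kernel} and enters the terminal phase does exactly one of the following.
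  \begin{enumerate}
  \item It collapses.
  \item There is a subspace $Z \subset \RR^d$ of dimension $d-n+2$ such that $V(s) z \to 0$ for all $z \in Z$.
  \end{enumerate}
\end{theorem}

In the second case the $(n-1)$-st singular value of $V$ tends to $0$, although $\|V\| \to \infty$. Thus any classifier that does not flatten out in absolute terms becomes an exactly regular simplex.

\subsection{More classes than dimensions}
When $n \geq d+2$ there is no simplex, but the features within each class still merge. Let $a_k$ be the point of smallest norm in the convex hull of $\{v_k - v_j : j \neq k\}$. Then $\|a_k\|$ is the distance from $v_k$ to the convex hull of the other $v_j$.

\begin{theorem}\label{thm:many}
  Let $d$ be arbitrary. If a trajectory satisfies \eqref{eq:kernel} and enters the terminal phase, then $\mc{L} \to 0$ and there is a $\gamma > 0$ such that
  \[
    \frac{\|a_k\|}{\|V\|} \to \gamma \quad \text{for all } k, \qquad
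    u_i - \frac{a_{y_i}}{\|a_{y_i}\|} \to 0 \quad \text{for all } i.
  \]
\end{theorem}

These one-versus-rest distances were studied by Jiang et al.\ \cite{Jiang}. They obtained the same description of the features for global optimizers at zero temperature with unit vectors $v_k$, under the assumption that all the distances are equal. That assumption is known to hold for $d = 2$ and for $n \leq 2d$ \cite{Jiang,Alcala}. With a free classifier, training itself makes the distances equal.

\smallskip

The proofs go from the general to the specific. Theorem~\ref{thm:many} is proved in Section~\ref{sec:many}, Theorem~\ref{thm:rank} in Section~\ref{sec:rank}, Theorems~\ref{thm:free} and~\ref{thm:net} in Section~\ref{sec:ae}, and Proposition~\ref{prop:open} in Section~\ref{sec:open}. The letters $c$ and $C$ denote positive constants that do not depend on time and may change from line to line.

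\section{Proof of Theorem~\ref{thm:many}}\label{sec:many}
\subsection{The smoothed margin}
Let $\ell_i$ be the $i$-th summand of \eqref{eq:loss}, and let $\mu_{ij} = \ip{v_{y_i} - v_j, u_i}$ for $j \neq y_i$. Following Lyu \& Li \cite{LL}, we work with
\[
  F = - \log \bigl( e^{\mc{L}} - 1 \bigr).
\]
The terminal phase is the region $F > 0$, and all estimates below refer to this region. Since $e^{-\mu_{ij}} \leq e^{\ell_i} - 1 \leq e^{-F}$, we have $\mu_{ij} \geq F$. With $e_1, \dots, e_n$ the standard basis of $\RR^n$, put
\[
  q_{ij} = \frac{\partial F}{\partial \mu_{ij}} = (1 + e^F) e^{-\mu_{ij} - \ell_i}, \qquad
  q_i = \sum_{j \neq y_i} q_{ij} = \frac{1 - e^{-\ell_i}}{1 - e^{-\mc{L}}},
\]
and $g_i = \sum_{j \neq y_i} q_{ij} (e_{y_i} - e_j)$. The vector $g_i$ is the gradient of $F$ with respect to the logits $V u_i$. It lies in the hyperplane $\one^\perp \subset \RR^n$ of vectors with sum zero. We have
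\begin{equation}\label{eq:grad}
  \nabla_V F = \sum_i g_i u_i^\top, \qquad V^\top g_i = \lambda_i u_i + r_i,
\end{equation}
where $\lambda_i = \sum_j q_{ij} \mu_{ij}$ and $r_i = \nabla_{u_i} F \perp u_i$. We write $g = (g_i)$ and $r = (r_i)$. The definitions give
\begin{equation}\label{eq:q}
  \frac{n}{n-1}\, q_i^2 \leq \|g_i\|^2 \leq 2 q_i^2, \qquad q_i \leq 1 \leq \sum_{i} q_i \leq 1 + e^{-F}.
\end{equation}
Moreover $q_{ij} \leq 2 e^{F - \mu_{ij}}$, so $q_{ij} (\mu_{ij} - F)$ is bounded. Hence, with $C = C(n,N)$,
\begin{equation}\label{eq:lambda}
  q_i F \leq \lambda_i \leq q_i F + C, \qquad F \leq \sum_i \lambda_i \leq F + C.
\end{equation}

The quantity $e^{\mc{L}} - 1$ is a finite sum of exponentials of linear functions of the logits. So $F$ is a concave function of the logits with bounded Hessian. Such a function lies below each tangent plane by at least a constant times the squared change of the gradient \cite[Theorem 2.1.5]{Nes}. Let $(u', V') = (u + \delta u, V + \delta V)$ be a second configuration. Using \eqref{eq:grad} and $\ip{u_i, \delta u_i} = -\|\delta u_i\|^2/2$, we obtain
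\begin{equation}\label{eq:compare}
  \begin{aligned}
  F' - F \leq{}& \ip{\nabla_V F, \delta V} - c \|g' - g\|^2 \\
  &+ \sum_i \Bigl( \ip{r_i, \delta u_i} + \ip{g_i, \delta V \delta u_i} - \frac{\lambda_i}{2} \|\delta u_i\|^2 \Bigr).
  \end{aligned}
\end{equation}

We also need a stable form of the optimality of the simplex. Put
\[
  \rho = \|V\|, \qquad \gamma_* = \frac{\sqrt{n}}{n-1}, \qquad \varepsilon = 1 - \frac{F}{\gamma_* \rho}.
\]
The inequality $\mu_{ij} \geq F$ reads $\ip{\hat v_{y_i} - \hat v_j, u_i} \geq \frac{n}{n-1}(1 - \varepsilon)$. Summing over $j$ gives $\ip{\hat v_{y_i}, u_i} \geq 1 - \varepsilon$. Therefore $\sum_k \|\hat v_k - u_{i_k}\|^2 \leq 2 n \varepsilon$ for any choice of one sample $i_k$ from each class. In particular $\varepsilon \geq 0$, and $\ip{\hat v_k, \hat v_l} \leq -\frac{1}{n-1} + C \sqrt{\varepsilon}$ for $k \neq l$. Since $\sum_l \ip{\hat v_k, \hat v_l} = 0$, it follows that
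\begin{equation}\label{eq:static}
  \|u_i - \hat v_{y_i}\| + \Bigl| \ip{\hat v_k, \hat v_l} + \frac{1}{n-1} \Bigr| \leq C \sqrt{\varepsilon} \qquad (k \neq l).
\end{equation}

\subsection{A change of time}
Define a new time by $\rd t = (1 - e^{-\mc{L}}) \ud s$. We set $t = 1$ at a moment after which $F > 0$ and \eqref{eq:kernel} holds. With a dot for $\rd / \rd t$,
\[
  \dot V = \nabla_V F, \qquad \ip{\dot u, r} \geq \kappa \|r\|^2, \qquad \dot F = \|\dot V\|^2 + \ip{\dot u, r}.
\]
By \eqref{eq:q}, $\|\dot V\| \leq C$. If $t$ stayed bounded as $s \to \infty$, then $V$ would be bounded and $\mc{L}$ bounded away from $0$, which would force $t \to \infty$. So $t$ runs through all of $[1, \infty)$.

The next computation is the monotonicity of the normalized margin from \cite{LL}. Since $\rho \dot\rho = \sum_i \lambda_i$, \eqref{eq:lambda} gives
\begin{equation}\label{eq:rho}
  \frac{F}{\rho} \leq \dot\rho \leq \frac{F + C}{\rho}.
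\end{equation}
Let $\dot V^\perp = \dot V - \dot\rho V / \rho$ be the part of $\nabla_V F$ orthogonal to $V$, and let
\[
  D = \dot F - \dot\rho^2 \geq \|\dot V^\perp\|^2 + \kappa \|r\|^2 .
\]
Then
\begin{equation}\label{eq:mono}
  \frac{\rd}{\rd t} \frac{F}{\rho} = \frac{1}{\rho} \Bigl( \dot F - \dot\rho\, \frac{F}{\rho} \Bigr) \geq \frac{D}{\rho}.
\end{equation}
Thus $F/\rho$ increases to a limit $\gamma \in (0, \gamma_*]$. By \eqref{eq:rho} and \eqref{eq:mono},
\begin{equation}\label{eq:asymp}
  \dot\rho \to \gamma, \qquad \rho \sim \gamma t, \qquad F \sim \gamma^2 t, \qquad \int_1^\infty D \, \frac{\rd t}{t} < \infty.
\end{equation}
In particular $\mc{L} \to 0$.

\subsection{Every sample is a support vector}
In a typical margin problem most samples have negligible weight. Here none does.

\begin{lemma}\label{lem:support}
  For every $\gamma_0 > 0$ there is a $\beta = \beta(\gamma_0, n, N, d) \in (0,1)$ such that every configuration with
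  \[
    F \geq \gamma_0 \rho, \qquad \rho \geq 1/\beta, \qquad \|\dot V^\perp\|^2 + \|r\|^2 \leq \beta
  \]
  satisfies $q_i \geq \beta$ for all $i$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of configurations with $F \geq \gamma_0 \rho$, $\rho \to \infty$, $\dot V^\perp \to 0$, $r \to 0$ and $\min_i q_i \to 0$. We pass to a subsequence along which $F/\rho \to \bar\gamma$, $V/F \to W$, and all $u_i$ and $q_{ij}$ converge. Let $w_1, \dots, w_n$ be the rows of $W$. In the limit, $\ip{w_{y_i} - w_j, u_i} \geq 1$ for $j \neq y_i$, with equality when $q_{ij} > 0$. By \eqref{eq:grad}, \eqref{eq:lambda} and \eqref{eq:rho}, the limit also satisfies
\[
  \bar\gamma^2 W = \sum_i g_i u_i^\top, \qquad W^\top g_i = q_i u_i .
\]
If $q_i > 0$ in the limit, then $u_i$ is a convex combination of the vectors $w_{y_i} - w_j$. Any other sample $i'$ of the same class then has $\ip{u_{i'}, u_i} \geq 1$, so $u_{i'} = u_i$. Grouping the samples by class, we get
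\[
  W = \sum_{l=1}^n c_l (e_l - p_l) \bar u_l^\top, \qquad W^\top (e_l - p_l) = \bar u_l \quad \text{if } c_l > 0.
\]
Here $c_l = \bar\gamma^{-2} \sum_{y_i = l} q_i$, the unit vector $\bar u_l$ is a limiting feature of class $l$, and $p_l = (p_{lj})_j$ is a probability vector with $p_{ll} = 0$. It follows that $W^\top W = \sum_l c_l \bar u_l \bar u_l^\top$, and so $c_l \leq \|W \bar u_l\|^2$.

We claim that all $c_k$ are positive. Suppose that $c_k = 0$. Then
\begin{equation}\label{eq:idle}
  w_k = - \sum_{l \neq k} c_l p_{lk} \bar u_l, \qquad
  \|w_k\|^2 = \frac{1}{n} \sum_{l \neq k} c_l p_{lk} \sigma_l,
\end{equation}
where $\sigma_l = - n \ip{w_k, \bar u_l}$. Consider a positive term of the last sum. Since $\ip{w_l - w_j, \bar u_l} \geq 1$ with equality at $j = k$, we have $W \bar u_l = e_l - x - (\sigma_l / n) \one$ for a nonnegative vector $x$ with $x_l = 0$. The entries of $W \bar u_l$ sum to zero, so those of $x$ sum to $1 - \sigma_l$. Hence $0 < \sigma_l \leq 1$ and
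\[
  c_l p_{lk} \sigma_l \leq \sigma_l \|W \bar u_l\|^2 \leq \varphi(\sigma_l), \qquad
  \varphi(\sigma) = \sigma \Bigl( 1 + (1 - \sigma)^2 - \frac{\sigma^2}{n} \Bigr).
\]
For $n \geq 3$ we have $\varphi'(\sigma) \geq 2 (1 - \sigma)^2$. Each term is therefore at most $\varphi(1) = 1 - 1/n$, and \eqref{eq:idle} gives $\|w_k\| \leq 1 - 1/n$.

On the other hand, $n \|w_k\| \geq \sum_{j} \ip{w_k - w_j, \bar u_k} \geq n-1$. So equality holds throughout, which means that $\sigma_l = 1$, $p_l = e_k$ and $c_l = 1 - 1/n$ for all $l \neq k$. Then $\bar u_l = w_l - w_k$ and $W \bar u_l = e_l - \one/n$, so the $\bar u_l$ with $l \neq k$ are orthonormal. The first identity in \eqref{eq:idle} now gives $\|w_k\| = \sqrt{n-1}\,(1 - 1/n)$. This is a contradiction, and the claim follows.

We return to the sequence. By the claim, each class $k$ contains a sample $i$ for which $q_i$ is bounded below. The function
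\[
  \chi(x) = - \log \sum_{j \neq k} e^{-\ip{v_k - v_j, x}}
\]
is concave, with gradient $(\lambda_i u_i + r_i)/q_i$ at $u_i$. So $\chi(u_{i'}) \leq \chi(u_i) + \|r_i\| / q_i$ for every sample $i'$ of class $k$, and
\[
  \frac{q_{i'}}{q_i} = \frac{1 + e^{\chi(u_i)}}{1 + e^{\chi(u_{i'})}} \geq e^{-\|r_i\|/q_i} \to 1.
\]
This contradicts $\min_i q_i \to 0$.
\end{proof}

Fix a lower bound $\gamma_0 > 0$ for $F/\rho$. We call a time \emph{good} if $\rho \geq 1/\beta$ and $D \leq \kappa \beta$. At good times $\|r\| \leq 1$, $q_i \geq \beta$ and $\lambda_i \geq c \rho$ for all $i$. By \eqref{eq:asymp}, the times that are not good have finite measure with respect to $\rd t / t$.

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Let $y_i = k$. We always have $\|a_k\| \geq \ip{a_k, u_i} \geq F$. At good times, \eqref{eq:lambda} gives
\[
  \|a_k\| \leq \frac{\|V^\top g_i\|}{q_i} \leq \frac{\lambda_i + \|r_i\|}{q_i} \leq F + C.
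\]
Every large $t$ is within $o(t)$ of a good time, and $\|a_k\|$ is a Lipschitz function of $t$. Since $F \sim \gamma^2 t$, we get $\|a_k\| / F \to 1$. Thus $\|a_k\| / \rho \to \gamma$ and $\ip{a_k, u_i} / \|a_k\| \to 1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rank}}\label{sec:rank}
\subsection{Outline}
As the classifier grows, the features adjust to it faster and faster, and the residuals $r_i$ become negligible. If they are dropped from \eqref{eq:grad}, the classifier solves a linear equation $\dot V = A V$ with $A(t)$ positive semidefinite. Equations of this form are familiar from matrix factorization \cite{Gun}. We do not need to know how $A(t)$ behaves, except for a lower bound on its trace. That bound makes the volume spanned by the $v_k$ grow at a rate that only the regular simplex can sustain.

\subsection{The residuals}
\begin{lemma}\label{lem:residual}
  We have $\int_1^\infty \|r\| \ud t / t < \infty$.
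\end{lemma}

\begin{proof}
At large times that are not good, $\|r\| \leq C D$. These times contribute a finite amount by \eqref{eq:asymp}.

For the good times, let $u^*$ maximize $F(\cdot, V)$ over $(\SS^{d-1})^N$, and put $\Gamma = F(u^*, V) - F(u, V) \geq 0$. A star denotes evaluation at $(u^*, V)$. We apply \eqref{eq:compare} with base point $(u^*, V)$, where $r^* = 0$ and $\lambda_i^* \geq c q_i^*$. This gives
\[
  \|g - g^*\|^2 + \sum_i q_i^* \|u_i - u_i^*\|^2 \leq C \Gamma .
\]
By \eqref{eq:grad} and \eqref{eq:q}, it follows that $\|(\nabla_V F)^* - \nabla_V F\| \leq C \sqrt{\Gamma}$. The maximum value $F(u^*, V(t))$ is Lipschitz in $t$, and its derivative is $\ip{(\nabla_V F)^*, \dot V}$ wherever it exists. Hence, almost everywhere,
\[
  \dot\Gamma \leq C \sqrt{\Gamma} - \kappa \|r\|^2 .
\]
Next we apply \eqref{eq:compare} with base point $(u, V)$. At good times we get
\[
  \Gamma \leq \sum_i \frac{\|r_i\|^2}{2 \lambda_i} \leq \frac{C \|r\|^2}{t}.
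\]
Let $\mc{G}$ be the set of good times. Integrating the derivative of $\sqrt{\Gamma + \tau}$ for $\tau \in (0,1)$ yields
\[
  \int_{\mc{G} \cap [1,T]} \frac{\|r\|^2}{\sqrt{C \|r\|^2 / t + \tau}} \ud t \leq C T .
\]
We let $\tau \to 0$ and obtain $\int_{\mc{G} \cap [1,T]} \sqrt{t}\, \|r\| \ud t \leq C T$. So the good times in $[T, 2T]$ contribute at most $C T^{-1/2}$ to the integral in the lemma. This is summable over dyadic $T$.
\end{proof}

\subsection{The volume of the classifier}
\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Substituting $u_i = (V^\top g_i - r_i)/\lambda_i$ into \eqref{eq:grad}, we find
\begin{equation}\label{eq:linear}
  \dot V = A V - R, \qquad A = \sum_i \frac{g_i g_i^\top}{\lambda_i}, \qquad R = \sum_i \frac{g_i r_i^\top}{\lambda_i}.
\end{equation}
We regard $A$ as a positive semidefinite operator on $\one^\perp$. By \eqref{eq:q}, \eqref{eq:lambda} and Cauchy--Schwarz,
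\begin{equation}\label{eq:trace}
  \|R\| \leq \frac{C \|r\|}{F}, \qquad
  \tr A \geq \frac{n}{n-1} \frac{(\sum_i q_i)^2}{\sum_i \lambda_i} \geq \frac{(n-1) \gamma_*^2}{\rho \dot\rho}.
\end{equation}
In particular, $\|R\|$ is integrable by Lemma~\ref{lem:residual}.

Let $\Phi$ solve $\dot\Phi = A \Phi$ on $\one^\perp$ with $\Phi(1) = I$. Since $A$ is positive semidefinite, $\Phi(t) \Phi(t')^{-1}$ has operator norm at most $1$ for $t \leq t'$. The derivative of $\Phi^{-1} V$ is $-\Phi^{-1} R$. Therefore $\Phi^{-1} V$ converges to a matrix $V_\infty$, and
\[
  \|V(t) - \Phi(t) V_\infty\| \leq \int_t^\infty \|R\| \to 0 .
\]
If $V_\infty$ has rank at most $n-2$, the second alternative holds with $Z \subset \ker V_\infty$.

Otherwise $V_\infty$ maps onto $\one^\perp$, and $\|\Phi(t)\| \leq C \|\Phi(t) V_\infty\| \leq C t$. By Liouville's formula, \eqref{eq:trace} and \eqref{eq:asymp},
\[
  (n-1) \log t + C \geq \log \det \Phi(t) = \int_1^t \tr A \geq \Bigl( \frac{\gamma_*^2}{\gamma^2} - o(1) \Bigr) (n-1) \log t .
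\]
Hence $\gamma = \gamma_*$. This says that $\varepsilon \to 0$, and the trajectory collapses by \eqref{eq:static}. The alternatives exclude each other, because collapse makes $n-1$ singular values of $V$ tend to infinity.
\end{proof}

\section{Proof of Theorems~\ref{thm:free} and~\ref{thm:net}}\label{sec:ae}
\subsection{Outline}
We show that a trajectory which does not collapse loses some directions of the feature space at the rate $e^{-ct^2}$. Two trajectories can separate only at the rate $e^{Ct}$. This gap lets us run a cone argument, as in the classical construction of strong stable manifolds, without any information on the limit of the trajectory.

We treat both theorems together. Let $\mc{M}$ be the space of parameters $\xi = (\omega, V)$ with all $B \psi_i \neq 0$ and $\sum_k v_k = 0$. For Theorem~\ref{thm:free} we take $m = N$, let the $\psi_i$ be the standard basis, and restrict $\mc{M}$ to matrices $B$ with unit columns. In the time $t$ the flow is $\dot\xi = \nabla F$. It commutes with the action $(B, V) \mapsto (OB, V O^\top)$ of orthogonal matrices $O$.

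Let $\Psi \in \RR^{N \times m}$ have the rows $\psi_i / \|B \psi_i\|$. Then
\begin{equation}\label{eq:B}
  \dot B = \sum_i \frac{r_i \psi_i^\top}{\|B \psi_i\|}.
\end{equation}
On a compact set $K \subset \Omega$ the $N$ singular values of $\Psi$ are bounded below. So $\ip{\dot u, r} = \|\dot\omega\|^2 \geq \|\dot B\|^2 \geq \kappa \|r\|^2$, which is \eqref{eq:kernel}. The three norms $\|\dot u\|$, $\|\dot\omega\|$ and $\|r\|$ are comparable on $K$.

\subsection{All late times are good}
Put $X = \dot F - (F/\rho)^2$. By \eqref{eq:rho}, we have $D \leq X \leq D + C/\rho$.

\begin{lemma}\label{lem:good}
  At good times with $\omega \in K$,
  \begin{equation}\label{eq:X}
    \dot X \leq \frac{C D}{\rho} - c \rho \|\dot\omega\|^2,
  \end{equation}
  where the constants depend only on the network, $K$ and $\gamma_0$. For a nondegenerate trajectory in the terminal phase, all sufficiently large times are good.
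\end{lemma}

\begin{proof}
Since $F/\rho$ increases, $\dot X \leq \ddot F = 2 \nabla^2 F(\dot\xi, \dot\xi)$. We apply \eqref{eq:compare} to $\xi + \tau \dot\xi$ and compare the terms of order $\tau^2$. This gives
\[
  \ddot F \leq C \|r\|^3 + 4 \sum_i \ip{g_i, \dot V \dot u_i} - 2 \sum_i \lambda_i \|\dot u_i\|^2 .
\]
We have $\ip{g_i, \dot V \dot u_i} = (\dot\rho/\rho) \ip{r_i, \dot u_i} + \ip{g_i, \dot V^\perp \dot u_i}$. At a good time the first two terms in the bound for $\ddot F$ are thus at most $C \sqrt{D}\, \|\dot\omega\|$, and the last is at most $- c \rho \|\dot\omega\|^2$. Young's inequality gives \eqref{eq:X}.

By \eqref{eq:asymp}, there are arbitrarily large $t_0$ with $X(t_0) + C \int_{t_0}^\infty D/\rho < \kappa \beta$. By \eqref{eq:X}, $X$ cannot reach $\kappa\beta$ after such a time. So all later times are good.
\end{proof}

\subsection{Fast decay}
Fix a nondegenerate trajectory in the terminal phase. Let $G \in \RR^{N \times n}$ have the rows $g_i$, and let $\Lambda = \operatorname{diag}(\lambda_i)$. For each fixed $z \in \RR^d$, equations \eqref{eq:grad} and \eqref{eq:B} show that
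\[
  \zeta_z = (b, w) = (B^\top z, V z) \in \RR^m \times \one^\perp
\]
solves the linear system
\begin{equation}\label{eq:column}
  \dot b = \Psi^\top (G w - \Lambda h), \qquad \dot w = G^\top h, \qquad \text{where } h = \Psi b.
\end{equation}
We abbreviate it as $\dot\zeta = \mc{A} \zeta$. Its solutions satisfy
\begin{equation}\label{eq:balance}
  \frac{\rd}{\rd t} \bigl( \|b\|^2 - \|w\|^2 \bigr) = - 2 h^\top \Lambda h .
\end{equation}
Without the normalization in \eqref{eq:net} the right-hand side would vanish, which is the well-known balancedness of consecutive layers \cite{DHL}. Here Lemma~\ref{lem:good} gives $h^\top \Lambda h \geq c t \|h\|^2$ for large $t$.

Let $P(t)$ be the orthogonal projection onto $\ker \Psi$. For large $t$ it has rank $m - N$, and $\|(I-P) b\| \leq C \|h\|$.

\begin{lemma}\label{lem:linear}
  There is a function $\eta(T) \to 0$ such that the following holds for large $T$. Suppose that $\zeta = (b,w)$ solves $\dot\zeta = \mc{A} \zeta + f$ on $[T, \infty)$, that $f$ is integrable, and that $\zeta \to 0$. Then $H(T) = \int_T^\infty h^\top \Lambda h$ is finite, and
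  \begin{align}
    \bigl| \|b(T)\|^2 - \|w(T)\|^2 - 2 H(T) \bigr| &\leq 2 \int_T^\infty \|\zeta\| \|f\|, \label{eq:lin1} \\
    \|P(T) b(T)\| &\leq \eta(T) \sqrt{H(T)} + \int_T^\infty \|f\|. \label{eq:lin2}
  \end{align}
\end{lemma}

\begin{proof}
The forcing changes the right-hand side of \eqref{eq:balance} by at most $2 \|\zeta\| \|f\|$. Integration gives \eqref{eq:lin1}. Next, $P \Psi^\top = 0$ and $P \dot P P = 0$, so
\[
  \Bigl| \frac{\rd}{\rd t} \|P b\| \Bigr| \leq \|\dot P (I - P) b\| + \|f\| \leq C \|\dot\omega\| \|h\| + \|f\| .
\]
We have $\|\dot\omega\|^2 \leq D$. By Cauchy--Schwarz, \eqref{eq:lin2} holds with $\eta(T)^2 = C \int_T^\infty D \ud t / t$, and this tends to $0$ by \eqref{eq:asymp}.
\end{proof}

From now on let $\nu = d - (m - N) - n + 2$. By assumption $\nu \geq 1$.

\begin{lemma}\label{lem:decay}
  If the trajectory does not collapse, there is a subspace $Z' \subset \RR^d$ of dimension $\nu$ such that $\|\zeta_z(t)\| \leq C e^{-c t^2} \|z\|$ for all $z \in Z'$.
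\end{lemma}

\begin{proof}
Let $Z$ be the subspace from Theorem~\ref{thm:rank}, so that $w \to 0$ for $z \in Z$. By \eqref{eq:balance}, $\|B^\top z\|^2$ converges to a quadratic form $Q(z)$ on $Z$, and $\int^\infty t \|h\|^2 < \infty$. Summing over a basis of $Z$, we find a sequence of times tending to infinity along which $h \to 0$ for all $z \in Z$. Along this sequence $\|P B^\top z\|^2 \to Q(z)$. So $Q$ has rank at most $m - N$, and its kernel contains a subspace $Z'$ of dimension $\nu$.

Let $z \in Z'$ be a unit vector. Then $\zeta_z \to 0$, and Lemma~\ref{lem:linear} applies with $f = 0$. For large $t$ it gives
\[
  2 H = \|b\|^2 - \|w\|^2 \leq \|P b\|^2 + C \|h\|^2 \leq H + C \|h\|^2 .
\]
Hence $\dot H = - h^\top \Lambda h \leq - c t H$, and $H(t) \leq C e^{-c t^2}$. It follows that $\int_t^{t+1} \|h\| \leq C e^{-ct^2}$, so $\|w(t)\| \leq C \int_t^\infty \|h\| \leq C e^{-c t^2}$. Finally, $\|b\|^2 = \|w\|^2 + 2H$.
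\end{proof}

\subsection{The dimension of the exceptional set}
\begin{proof}[Proof of Theorems~\ref{thm:free} and~\ref{thm:net}]
Fix a subspace $Z_0 \subset \RR^d$ of dimension $\nu$ and an exhaustion of $\Omega$ by compact sets $K_j$. Let $\mc{E}_j$ be the set of points $\xi(1) \in \mc{M}$ whose trajectories exist for all $t \geq 1$ and satisfy
\[
  \omega \in K_j, \qquad F > 0, \qquad \|r\| \leq 1, \qquad \rho \leq j t, \qquad
  \|\zeta_z\| \leq j e^{-t^2/j} \|z\| \quad (z \in Z_0).
\]
Take a nondegenerate trajectory that enters the terminal phase and does not collapse, and apply any orthogonal map that sends its subspace $Z'$ to $Z_0$. By Lemmas~\ref{lem:good} and~\ref{lem:decay}, the image lies in some $\mc{E}_j$ after an integer amount of time. We first bound the dimension of $\mc{E}_j$.

Let $\xi$ and $\xi'$ be trajectories starting in $\mc{E}_j$, and let $\Delta = \xi' - \xi$. On $K_j$, the difference $u(\omega') - u(\omega)$ agrees with its linearization up to $C \|\omega' - \omega\|^2$. Since $\|r\| \leq 1$ and $\lambda_i \geq 0$, \eqref{eq:compare} gives
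\[
  F(\xi') - F(\xi) \leq \ip{\nabla F(\xi), \Delta} + C \|\Delta\|^2 ,
\]
where $C$ depends on $j$ but not on the trajectories. Adding the same inequality with $\xi$ and $\xi'$ exchanged, we get $\ip{\Delta, \dot\Delta} \leq C \|\Delta\|^2$. Thus
\[
  \|\Delta(t)\| \leq e^{C(t - T)} \|\Delta(T)\| \qquad (t \geq T).
\]

The logits of the two trajectories, and therefore the vectors $g_i$, differ by at most $C t \|\Delta\|$. Since $\lambda_i = \ip{g_i, V u_i}$, the coefficient matrices in \eqref{eq:column} satisfy $\|\mc{A}' - \mc{A}\| \leq C t^2 \|\Delta\|$. For a unit vector $z \in Z_0$, the difference $(\delta b, \delta w) = \zeta_z' - \zeta_z$ tends to $0$. It solves $\dot\zeta = \mc{A} \zeta + f$ with $f = (\mc{A}' - \mc{A}) \zeta_z'$, and
\[
  \|f(t)\| \leq C t^2 e^{C(t - T) - t^2/j} \|\Delta(T)\| \qquad (t \geq T).
\]
We apply Lemma~\ref{lem:linear} along $\xi$. For large $T$, \eqref{eq:lin1} gives $0 \leq H(T) \leq \|\Delta(T)\|^2$. So there is an integer $T$, depending on $j$ and $\xi$ but not on $\xi'$, such that at time $T$
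\begin{equation}\label{eq:cone}
  \|P \delta b\|^2 \leq \frac{\|\Delta\|^2}{6 \nu}, \qquad
  \|\delta w\|^2 \leq \|\delta b\|^2 + \frac{\|\Delta\|^2}{6 \nu}.
\end{equation}

Let $E$ be the linear space of variations with $\delta\theta = 0$ for which $\delta B^\top$ and $\delta V$ vanish on $Z_0^\perp$, and $\delta B^\top$ maps $Z_0$ into the range of $P(T)$. Its dimension is $\nu (m - N + n - 1)$. Summing over an orthonormal basis of $Z_0$ and using \eqref{eq:cone}, we find that the components of $\Delta = \Delta(T)$ in $E$ and $E^\perp$ satisfy
\[
  \|\Delta_E\|^2 = \sum_z \bigl( \|P \delta b\|^2 + \|\delta w\|^2 \bigr) \leq \frac{\|\Delta\|^2}{2} + \|\Delta_{E^\perp}\|^2 .
\]
Equivalently, $\|\Delta(T)\| \leq 2 \dist(\Delta(T), E)$.

Split $\mc{E}_j$ into countably many pieces so that, on each piece, $T$ is constant and the projection onto $E$ is within $1/4$ in operator norm of the projection onto a fixed space $E_0$ of the same kind. For two trajectories from the same piece, $\|\Delta(T)\| \leq 4 \dist(\Delta(T), E_0)$. So the projection along $E_0$ is bi-Lipschitz on the image of the piece at time $T$. This projection maps $\mc{M}$ into a manifold of dimension $\dim \mc{M} - \dim E_0$. That is also true in the setting of Theorem~\ref{thm:free}, where $P = 0$ and $E_0$ consists of variations of $V$ only. The time maps of the flow are diffeomorphisms onto their images, so the Hausdorff dimension of $\mc{E}_j$ satisfies
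\[
  \dim \mc{E}_j \leq \dim \mc{M} - \nu (m - N + n - 1).
\]

It remains to let the subspace vary. The Grassmannian of $\nu$-planes $Z' \subset \RR^d$ has dimension $\nu (d - \nu) = \nu (m - N + n - 2)$. Locally on it, an orthogonal map sending $Z'$ to $Z_0$ can be chosen smoothly. The exceptional set is therefore covered by countably many sets of dimension at most
\[
  \dim \mc{M} - \nu (m - N + n - 1) + \nu (m - N + n - 2) = \dim \mc{M} - \nu .
\]
Since $\nu \geq 1$, it has measure zero.
\end{proof}

\section{Proof of Proposition~\ref{prop:open}}\label{sec:open}
\begin{proof}
We construct a Lyapunov function that controls the distance travelled by $\omega$. Fix a compact set $K \subset \Omega$ and take $\gamma_0 = \gamma_*/2$. We consider states with $\omega \in K$ for which $D + \varepsilon + 1/\rho$ is small, so that the time is good. Until the last two paragraphs, the constants depend on the network and on $K$ but not on the trajectory.

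By \eqref{eq:static}, the operator $S = V V^\top$ on $\one^\perp$ equals $\frac{\rho^2}{n-1} (I + \mc{O}(\sqrt{\varepsilon}))$. We take the inner product of \eqref{eq:linear} with $S^{-1} V$. Since $\dot V^\perp$ is orthogonal to $V$, the left-hand side becomes
\[
  (n-1) \frac{\dot\rho}{\rho} + \Bigl\langle \dot V^\perp, \Bigl( S^{-1} - \frac{n-1}{\rho^2} I \Bigr) V \Bigr\rangle
  \leq (n-1) \frac{\dot\rho}{\rho} + \frac{C \sqrt{D \varepsilon}}{\rho}.
\]
By \eqref{eq:trace}, the right-hand side is at least $(n-1) \gamma_*^2 / (\rho \dot\rho) - C / \rho^2$. Also $\dot\rho \leq \gamma_* (1 - \varepsilon) + C/\rho$ by \eqref{eq:rho}. Together these give $\varepsilon \leq C \sqrt{D \varepsilon} + C/\rho$, and so
\begin{equation}\label{eq:PL}
  \varepsilon \leq C (D + 1/\rho).
\end{equation}

By \eqref{eq:mono}, the derivative of $\varepsilon + 1/\rho$ is at most $- c (D + 1/\rho)/\rho$. Put
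\[
  Y = X + M (\varepsilon + 1/\rho)
\]
with a large constant $M$. This is a continuous function of the state, comparable to $D + \varepsilon + 1/\rho$. From \eqref{eq:X} and \eqref{eq:PL},
\begin{equation}\label{eq:Y}
  \dot Y \leq - c \Bigl( \frac{Y}{\rho} + \rho \|\dot\omega\|^2 \Bigr) \leq - 2 c \sqrt{Y}\, \|\dot\omega\| .
\end{equation}
Suppose that $Y(t_0)$ is small. As long as $\omega$ stays in $K$, the function $Y$ decreases and $\int_{t_0}^t \|\dot\omega\| \leq C \sqrt{Y(t_0)}$.

Now let $K'$ be a compact subset of the interior of $K$. If $\omega(t_0)$ is close enough to $K'$ and $Y(t_0)$ is small enough, then $\omega$ never leaves $K$ and converges. Moreover $Y = \mc{O}(t^{-c})$ by \eqref{eq:Y}. Since $\rd s / \rd t = 1 + e^F$ and $F \sim \gamma_*^2 t$, we have $\log s \sim \gamma_*^2 t$. So the trajectory collapses at the stated rate, by \eqref{eq:static}.

The condition at time $t_0$ is open. Every nondegenerate trajectory that collapses meets it for suitable $K'$ and $K$, because $\varepsilon \to 0$ by \eqref{eq:nc} and $\liminf D = 0$ by \eqref{eq:asymp}. This proves openness, convergence and the rate.

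To see that the set is nonempty, fix $\theta$ for which the $\psi_i(\theta)$ are linearly independent. For large $\rho$, maximize $F$ over unit vectors $u_i$ and classifiers with $\|V\| = \rho$. At the maximizer $r = 0$ and $\dot V^\perp = 0$, and comparison with the simplex gives $\varepsilon \leq C/\rho$. Let $B$ map $\psi_i(\theta)$ to $u_i$ and vanish on the orthogonal complement of the $\psi_i(\theta)$. Then $(\theta, B)$ lies in a compact set $K' \subset \Omega$ that does not depend on $\rho$. We have $D = 0$, so $Y \leq C/\rho$, which is small enough when $\rho$ is large.
\end{proof}

\end{document}
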